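# CERTIFYING STATE-DEPENDENT REACH-AVOID BOUNDS WITHOUT RESTARTS UNDER ADDITIVE MODEL ERROR

Claude

*Autonomous unpublished manuscript*

## Abstract

A state-dependent bound on a policy's success probability can be certified in a simulator by restarting it many times from the same state. A physical system rarely allows this, and with one rollout per start and no assumptions, tight certification is impossible in general. We show that one structural assumption suffices: each real transition is a draw from a known model with a transition density, plus an unknown error that does not depend on that draw. The error may be unbounded, discontinuous, random, and driven by hidden variables. For starts drawn from any density and horizon $H$, there is a test on $O(H\log(1/\delta)/(\epsilon^2\Delta^4))$ real rollouts, one per start, which certifies with confidence $1-\delta$ that the model's success probability is within $\Delta$ of the real one outside a set of starts of mass $\epsilon$. The constant is independent of the state dimension, the noise law, the policy, and the task. The test accepts, with probability at least $1-\delta$, whenever the model's cumulative squared Hellinger error is below $\epsilon\Delta^2$ divided by a polylogarithmic factor. In the worst case over models, this tolerance is optimal up to that factor and the number of rollouts is optimal up to a constant. Validating the model itself requires an extra factor of the dimension. The proof rests on a dimension-free stability inequality for mixtures of translates of an arbitrary density. The test comes from a minimax theorem, and we do not bound its running time.

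## 1 Introduction

The operator of a robot wants to know how likely it is to succeed from the state it is in now. In a reach-avoid task, this is the probability of arriving at a target before touching an unsafe set. A simulator can predict it at every start. The question is whether those predictions hold on the real system.

Reach-Avoid Probability Certification (RAPC; Anonymous, 2027) certifies a learned lower bound outside a small mass $\epsilon$ of starts. It uses no grid or Lipschitz constant, and its rollout count does not depend on the state dimension. It does need many independent rollouts from exactly the same full state. Its authors list this requirement, and the missing link to the real system, among their limitations. The requirement cannot simply be dropped. With one outcome per start, a system that succeeds with probability one half everywhere looks the same as a system that always succeeds from a finely scattered half of the starts and always fails from the rest (Barber, 2020).

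We show that knowledge of the process noise can replace restarts. The basic example is

$$x_t=f(x_{t-1},a_{t-1})+w_t,\tag{1}$$

where $w_t$ has a known density and $f$ is an unknown measurable function. A model $\hat f$ predicts the success probability $\hat p(x)$. We certify $\hat p-\Delta$ as a lower bound for the real system from single rollouts. Validity does not require $\hat f$ to be close to $f$.

The difficulty is that errors at different starts can cancel in the data. For Gaussian noise, the classical remedy is to check that the residuals have no excess variance. This validates the entire model, and we show that any test which does so pays a factor of the dimension. Our key observation concerns every noise law in every dimension. *If a mixture of translates of a density is close to that density, then so is every component of the mixture that has substantial weight.* Individual translates may be far away, so the model may be wrong at every start without being detectably wrong. But the starts at which the model overstates success form a single component, and their errors push the success probability in the same direction. That component cannot be hidden.

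**Contributions.**

- A stability inequality for mixtures of translates, with a constant independent of the density and the dimension (Lemma 1).
- Under additive model error, a restart-free PAC certificate from $O(H\log(1/\delta)/(\epsilon^2\Delta^4))$ rollouts that tolerates an imperfect model (Theorem 1). For (1), it gives a procedure that eventually certifies a tight bound for every measurable $f$ (Corollary 1).
- A matching lower bound for a Gaussian random walk, and a separation by a factor of the dimension between certifying a bound and validating the model (Theorem 2).

## 2 Related Work

**Reach-avoid certificates and transfer.** Supermartingale certificates hold at every state of an initial set, but use known dynamics, Lipschitz bounds, and a discretization (Žikelić et al., 2023; Badings et al., 2025). We adopt the weaker, distributional guarantee of RAPC (Anonymous, 2027) and its allocation of confidence across rounds. Recent work on transfer builds simulation-gap functions (Sangeerth et al., 2026), assumes a Lipschitz bound on the model error (Huang et al., 2026), or bounds a policy's expected cost (Tangri & Calliess, 2026). We assume no regularity of the error and certify a function of the start.

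**Inference on conditional probabilities.** Without assumptions, confidence intervals for a conditional probability do not shrink as the sample grows (Vovk et al., 2005; Barber, 2020). Two responses per input remove the obstruction (Johnson et al., 2024), but they are restarts in our setting. The closest positive results without repetition are confidence balls and goodness-of-fit tests for Gaussian regression with known variance (Li, 1989; Ingster & Suslina, 2003; Baraud, 2004). The idea that a known noise level permits honest inference about an arbitrary regression function is theirs. Those methods control the entire error vector, so their cost grows with the number of noisy coordinates. Our bound has no such dependence and covers every noise density.

**Convolution equations.** Lemma 1 is a quantitative relative of the theorem of Choquet & Deny (1960): a bounded function invariant under a random translation is invariant under the individual translations. Our proof combines two old ideas. One extra jump barely changes a long random walk (Ornstein & Sucheston, 1970), and a first derivative can be bounded by interpolating along a semigroup (Kallman & Rota, 1970). The infinitesimal, one-dimensional form of the lemma is close to inequalities of Lions & Villani (1995). We are not aware of an earlier Hellinger inequality of this kind for arbitrary mixtures of translates. Testing between convex sets is due to Birgé (1984) and Le Cam (1986). Lemma 2 is a standard type of Hellinger-process estimate (Jacod & Shiryaev, 2003), proved here for completeness.

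## 3 Problem Setup

States lie in $\mathbb R^d$ and actions in a standard Borel space. We fix a horizon $H\ge1$, a policy $\pi(da\mid x)$, and a *model*: a known kernel $\nu(dx'\mid x,a)$ with a Lebesgue density. Success is a measurable set $\phi$ of trajectories. The main example is reaching a target before a failure set by time $H$, where both sets may vary with time. Let $\hat p(x)$ be the probability of $\phi$ when the model is run under $\pi$ from $x$.

**Assumption 1** (Additive model error)**.** *Real rollouts are iid. Each is generated in the order $(\theta,x_0),a_0,m_1,x_1,\dots,a_{H-1},m_H,x_H$, where $\theta$ is a hidden context in a standard Borel space, $m_t\in\mathbb R^d$, and $x_0$ has a Lebesgue density. Conditional on all earlier variables,*

$$a_{t-1}\sim\pi(\cdot\mid x_{t-1}),\qquad x_t-m_t\sim\nu_t:=\nu(\cdot\mid x_{t-1},a_{t-1}).$$

*Only states and actions are observed.*

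We call such a joint law a *system*. The initial density need not be known. The error $m_t$ may depend arbitrarily on the context, the past, and further randomness. In (1), $m_t=(f-\hat f)(x_{t-1},a_{t-1})$. Additional independent disturbances are absorbed into $m_t$. For Gaussian noise, validity therefore needs only a positive definite lower bound on the covariance.

**Certificate.** Let $p(x_0,\theta)=\Pr(\phi\mid x_0,\theta)$. For a margin $\Delta$, define the *violation mass*

$$V=\Pr\{|p(x_0,\theta)-\hat p(x_0)|>\Delta\}.\tag{2}$$

If $V\le\epsilon$, then $q=\max\{\hat p-\Delta,0\}$ satisfies

$$\boxed{\Pr\{q(x_0)\le p(x_0,\theta)\le q(x_0)+2\Delta\}\ge1-\epsilon.}\tag{3}$$

One may always take $\theta$ constant, and then the left inequality is the RAPC guarantee. The right inequality certifies tightness. Allowing a context makes the statement hold conditionally on unrecorded quantities such as payload or friction. If RAPC has certified $q_0$ in the model with exceptional mass $\epsilon_0$, under the same initial distribution, then $q_0-\Delta$ is a real lower bound with exceptional mass at most $\epsilon_0+\epsilon$.

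**Model mismatch.** Write $\mathsf h(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$ for the Hellinger distance and $\nu^m$ for the translate of $\nu$ by $m$. The *mismatch* of a system is

$$\mathcal E=\mathbb E\sum_{t=1}^H\mathsf h^2(\nu_t^{m_t},\nu_t).\tag{4}$$

For Gaussian noise with covariance $\Sigma$, we have $\mathcal E\le\frac14\mathbb E\sum_t\|\Sigma^{-1/2}m_t\|^2$. Mismatch affects whether a model is accepted and plays no part in validity. Throughout, $c$ and $C$ are positive absolute constants whose values may change.

## 4 Statistical Certification without Restarts

### 4.1 Detecting a Hidden Shift in One Transition

Given the observed history, the next state has law $\rho*\nu$, where $\rho$ is the conditional law of the error. Suppose the rollout began at a violating start with conditional probability $u$. Then $\rho=u\rho^-+(1-u)\rho^+$, where $\rho^-$ describes the errors on violating rollouts. We need to show that no choice of $\rho^+$ can conceal their effect.

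**Lemma 1** (Stability of mixtures of translates)**.** *Let $\nu$ be a probability measure on $\mathbb R^d$ with a density. Let $\rho^-,\rho^+,\rho'$ be probability measures on $\mathbb R^d$, let $u\in[0,1]$, and set*

$$\rho=u\rho^-+(1-u)\rho^+,\qquad\kappa=\int\mathsf h^2(\nu^m,\nu)\,\rho'(dm).$$

*For every $\tau\in(0,1]$,*

$$u\,\mathsf h^2(\rho^-*\nu,\nu)\le C\Big(\mathsf h(\rho*\nu,\rho'*\nu)+\tau+\kappa\log^3(e/\tau)\Big).\tag{5}$$

*In particular,*

$$u\,\mathsf h^2(\rho^-*\nu,\nu)\le C\,\mathsf h(\rho*\nu,\nu).\tag{6}$$

Inequality (6) compares the observed transition with the model itself. Inequality (5) compares it with any transition whose errors are small on average, which lets the test accept an imperfect model.

*Proof sketch.* For (6), run a Poisson random walk with jump law $\rho$, started from $\nu$. If $\rho*\nu$ is within $\eta$ of $\nu$, the law of the walk stays near $\nu$ for a time of order $1/\eta$. By then it has made about $u/\eta$ jumps from $\rho^-$. Translations commute, so one more such jump changes its law by only about $\sqrt{\eta/u}$. Interpolating back to time zero bounds the effect of $\rho^-$ on $\nu$. For (5), we add reflected jumps from $\rho'$ that cancel its first-order effect (Appendix A.2).

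### 4.2 Verifying a Candidate Model

Fix $\epsilon,\Delta\in(0,1)$ and put $L=\log(eH/(\epsilon\Delta^2))$. Summing Lemma 1 along a rollout separates invalid systems from those that the model describes well.

**Proposition 1** (Separation of rollout laws)**.** *There is an absolute constant $c_0>0$ with the following property. Let $P$ be the law of one observed rollout of a system with $V>\epsilon$. Let $P'$ be that of a system with $\mathcal E\le c_0\epsilon\Delta^2/L^3$. Then*

$$\mathsf h^2(P,P')\ge c_0\,\epsilon^2\Delta^4/H.$$

Both families of laws are convex, because the label of a mixture can be placed in the hidden context. Our verifier is a minimax test between them.

**Theorem 1** (Restart-free PAC certificate)**.** *Fix any $d$, $H$, model with a transition density, policy, and success event. Let $\epsilon,\Delta,\delta\in(0,1)$. There is a test on*

$$N=\left\lceil\frac{2H\log(1/\delta)}{c_0\,\epsilon^2\Delta^4}\right\rceil$$

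*rollouts such that, for every system satisfying Assumption 1:*

*(i) if $V>\epsilon$, the test accepts with probability at most $\delta$;*

*(ii) if $\mathcal E\le c_0\epsilon\Delta^2/L^3$, the test accepts with probability at least $1-\delta$.*

The proofs are in Appendices A.3 and A.4. By (i), the probability of accepting a bound that violates (3) is at most $\delta$, however wrong the model is. A union bound lets one batch serve $k$ events or models fixed in advance, with $\delta$ replaced by $\delta/k$.

### 4.3 Learning the Model across Rounds

Fix a noise density, and consider the models $x'=\hat f(x,a)+w$ as $\hat f$ varies. These are translates of one another. A real system that satisfies Assumption 1 for one of them therefore satisfies it for all, and any learner may propose $\hat f$.

**Algorithm 1** Certification with a known noise law

> **for** $j=1,2,\dots$ **do**
>
> 1. Choose $\hat f_j$ using any earlier data, and let $\hat p_j$ be its success probability.
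> 2. Apply the test of Theorem 1 to fresh rollouts at level $\delta_j=\delta/(j(j+1))$.
> 3. If it accepts, **return** $q=\max\{\hat p_j-\Delta,0\}$.

**Corollary 1** (Tight certificates for all measurable dynamics)**.** *Under Assumption 1, for any learner, Algorithm 1 returns a function violating (3) with probability at most $\delta$. There is also a fixed sequence $(\hat f_j)$ for which it halts almost surely on every system of the form (1), with the given noise density, any initial density, and any measurable $f$.*

The halting time depends on $f$, because a good model must first be found. The cost of checking a model at a given confidence level does not.

## 5 Lower Bounds on the Verification Budget

Consider the model $x_t=x_{t-1}+w_t$ with $w_t\sim\mathcal N(0,I_d)$ and $x_0$ uniform on $[-1,0]^d$. A rollout succeeds if the first coordinate of $x_H$ is nonnegative. Call a system *plain* if it has this initial law, has no hidden context, and has errors that are deterministic functions of the observed history with $\|m_t\|\le32\Delta/\sqrt H$.

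**Theorem 2** (Optimality)**.** *Let $d,H\ge1$, $\epsilon\le1/18$, $\Delta\le1/32$, and $\delta\le1/8$. For this model, consider a test on $N$ rollouts that accepts the error-free system with probability at least $1-\delta$.*

*(i) If it accepts every plain system with $\Pr\{p<\hat p-\Delta\}>\epsilon$ with probability at most $\delta$, then*

$$N\ge c\,\frac{H\log(1/\delta)}{\epsilon^2\Delta^4}.$$

*(ii) Suppose it accepts with probability at most $\delta$ every plain system whose trajectory law, given the start, is more than $\Delta$ from the model's in total variation on starts of mass greater than $\epsilon$. Then*

$$N\ge c\,\frac{dH\log(1/\delta)}{\epsilon^2\Delta^4}.$$

*Moreover, some system has $V>\epsilon$ and $\mathcal E\le512\,\epsilon\Delta^2$.*

*Proof sketch.* For (i), bad starts drift away from the target and good starts drift toward it. We adjust the drifts at each step so that they cancel given the observed history. What remains is an excess variance of order $\epsilon\Delta^2/H$ per step. Part (ii) is the classical random-sign construction (Appendix B).

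Part (i) matches Theorem 1, even for one-sided bounds. Part (ii) shows that Theorem 1 cannot be obtained by first validating the model. The last statement shows that the tolerance is optimal up to a factor of order $L^3$.

For comparison, RAPC uses about $1/(\epsilon\Delta^2)$ rollouts, up to logarithms, when its bound has margin $\Delta$. In the worst case, giving up restarts squares this number and multiplies it by $H$.

The additive structure also matters. Knowing the noise only up to a relabeling of states, even one that preserves its entropy, gives no uniform sample size.

**Proposition 2** (Translations cannot be replaced by relabelings)**.** *Let $\epsilon,\Delta<1/2$. Suppose the real next state may be the image of the model's draw under an unknown, start-dependent injection that preserves Lebesgue measure. For every integer $J\ge1$, there are a model and a target with $d=H=1$ such that any test needs $N\ge(1-2\delta)J$ rollouts to accept the error-free system and reject every system with $V>\epsilon$, each with probability at least $1-\delta$.*

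## 6 Discussion and Conclusion

Under additive model error, state-dependent success probabilities can be certified on the real system from one rollout per start. The worst-case cost is $\Theta(H\log(1/\delta)/(\epsilon^2\Delta^4))$ in every dimension, and no noise density is harder than the Gaussian by more than a constant factor.

The result has several limits. It counts real rollouts and treats the model as fully known; we give no efficient implementation of the test and report no experiments. The real noise must contain the model's noise as an independent additive component. Noise that passes through unknown nonlinear dynamics, such as the action noise in RAPC's robotic tasks, is not covered. Learning a model accurate enough to be accepted may take a number of samples that grows with the dimension. Finally, the optimal budget is large when $\epsilon$ and $\Delta$ are small, and Theorem 2 shows that a better test cannot change this in the worst case. We leave open whether the factor $L^3$ is needed and whether the optimal budget can be attained in polynomial time.

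## References

Anonymous. Learning state-dependent reach-avoid bounds with PAC guarantees. Submitted to *ICLR*, 2027.

T. Badings, W. Koops, S. Junges, and N. Jansen. Policy verification in stochastic dynamical systems using logarithmic neural certificates. In *CAV*, 2025.

Y. Baraud. Confidence balls in Gaussian regression. *Annals of Statistics*, 32(2), 2004.

R. F. Barber. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14(2), 2020.

L. Birgé. Sur un théorème de minimax et son application aux tests. *Probability and Mathematical Statistics*, 3, 1984.

G. Choquet and J. Deny. Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris*, 250, 1960.

Y. Huang, Z. Zhang, A. Hafez, W. Wu, P. Xie, Z. Zeng, and A. Alanwar. Certifying plans under model mismatch: A trilemma for reachability from scarce data. arXiv:2608.02453, 2026.

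Y. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, 2nd edition, 2003.

D. D. Johnson, D. Tarlow, D. Duvenaud, and C. J. Maddison. Experts don't cheat: Learning what you don't know by predicting pairs. In *ICML*, 2024.

R. R. Kallman and G.-C. Rota. On the inequality $\|f'\|^2\le4\|f\|\|f''\|$. In *Inequalities II*. Academic Press, 1970.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

K.-C. Li. Honest confidence regions for nonparametric regression. *Annals of Statistics*, 17(3), 1989.

P.-L. Lions and C. Villani. Régularité optimale de racines carrées. *C. R. Acad. Sci. Paris*, 321, 1995.

D. Ornstein and L. Sucheston. An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. *Annals of Mathematical Statistics*, 41(5), 1970.

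P. Sangeerth, A. Lavaei, and P. Jagtap. Towards certified sim-to-real transfer via stochastic simulation-gap functions. arXiv:2603.20672, 2026.

R. Tangri and J.-P. Calliess. Probably safe sim-to-real transfer with lifetime validity. arXiv:2611.09344, 2026.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

Đ. Žikelić, M. Lechner, T. A. Henzinger, and K. Chatterjee. Learning control policies for stochastic systems with reach-avoid guarantees. In *AAAI*, 2023.

## A Proofs of the Guarantee

### A.1 Hellinger Estimates

We write $Pg=\int g\,dP$ and use the following standard facts. The distance $\mathsf h$ is a metric with $\mathrm{TV}\le\mathsf h\le\sqrt2$. Convolution with a probability measure does not increase it, and $\mathsf h^2$ is jointly convex. Cauchy–Schwarz and the triangle inequality in $L^2$ give

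$$|Pg-Qg|\le\mathsf h(P,Q)\big(\sqrt{Pg^2}+\sqrt{Qg^2}\big)\quad\text{for bounded }g,\tag{7}$$

$$\sqrt{Pg}\le\sqrt{Qg}+\mathsf h(P,Q)\quad\text{for }0\le g\le1.\tag{8}$$

**Lemma 2** (Chain estimates)**.** *Let $P,Q$ be laws of a finite sequence in standard Borel spaces, specified by conditional kernels. Let $D_j$ be the squared Hellinger distance between their $j$-th kernels, evaluated at the realized past. Set $X=\min\{1,\sum_jD_j\}$. Then*

$$\tfrac1{49}\mathrm{TV}(P,Q)^2\le\mathbb E_PX\le4\,\mathsf h^2(P,Q).$$

*Proof.* In this proof, $p_j,q_j$ denote densities of the kernels with respect to their average, and $p,q$ denote the products of these densities. Let $R$ have kernels proportional to $\sqrt{p_jq_j}$, using $p_j$ where the normalizer $1-D_j/2$ vanishes. Write $r$ for its density and $A=\prod_j(1-D_j/2)$. Then

$$\sqrt{pq}=Ar,\qquad\mathsf h^2(P,Q)=2\,\mathbb E_R(1-A).$$

We have $1-A\ge1-e^{-X/2}\ge X/3$ and $p\le(\sqrt p-\sqrt q)^2+2\sqrt{pq}$. Hence

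$$\mathbb E_PX\le\mathsf h^2(P,Q)+2\,\mathbb E_RX\le4\,\mathsf h^2(P,Q).$$

For the other inequality, put $x=\mathbb E_PX$. Let $\tilde Q$ use the kernel of $Q$ at step $j$ when $D_1+\dots+D_j\le1$, and the kernel of $P$ otherwise. Define $\tilde R,\tilde A$ as above for the pair $(P,\tilde Q)$. Its squared one-step distances sum to some $\tilde X\le X$, so $\tilde A\ge1-\tilde X/2\ge1/2$. With $\tilde h=\mathsf h(P,\tilde Q)$,

$$\tilde h^2\le\mathbb E_{\tilde R}\tilde X\le2\int\tilde X\sqrt{p\tilde q}\le2x+2\tilde h\sqrt x.$$

Thus $\tilde h\le3\sqrt x$. The densities $q,\tilde q$ agree on $\{\sum_jD_j\le1\}$, so

$$\mathrm{TV}(\tilde Q,Q)\le\tilde Q\Big\{\sum_jD_j>1\Big\}\le x+\tilde h.$$

Therefore $\mathrm{TV}(P,Q)\le x+2\tilde h\le7\sqrt x$. □

### A.2 Stability of Mixtures of Translates

*Proof of Lemma 1.* Write $K=\rho*\nu$, $K^-=\rho^-*\nu$, and $K'=\rho'*\nu$. We may assume $u>0$. Put

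$$\eta=\mathsf h(K,K')+\tau,\qquad\ell=\log(e/\tau),\qquad\alpha=\sqrt{\eta/u},\qquad\beta=\ell\sqrt{\kappa/u}.$$

Inequality (5) reads $\mathsf h^2(K^-,\nu)\le C(\alpha^2+\ell\beta^2)$. Since $\mathsf h^2\le2$, we may assume $\alpha,\beta<1$. Steps 1–4 show that every Borel set $E$ satisfies

$$|K^-(E)-\nu(E)|\le C\big(\alpha\,\nu(E)^{5/8}+\beta\,\nu(E)^{1/2}+\alpha^2+\beta^2\big).\tag{9}$$

Step 5 converts this into the Hellinger bound.

Fix $E$ and set

$$b=\max\{\sqrt{\nu(E)},\ \alpha^2,\ \beta/\ell\},\qquad n=\min\{b/\eta,\ b^2/\kappa\},$$

with $b^2/0=\infty$. These choices give

$$\tau\le\eta\le b\le1,\qquad\sqrt\kappa\le b,\qquad1/u\le n\le1/\tau.\tag{10}$$

**Step 1: A random walk that keeps $E$ small.** Let $\check\rho'$ be the reflection of $\rho'$, let $\Pi=\rho'+\check\rho'$, and let $I$ be the unit mass at zero. Let $S_s$ be the sum of four independent compound Poisson processes with jump measures $u\rho^-$, $(1-u)\rho^+$, $\check\rho'$, and $\Pi$. Its total jump rate is four. Its law is the convolution exponential

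$$\Gamma_s=\exp(s\mathcal A),\qquad\mathcal A=(\rho-\rho')+2(\Pi-2I).$$

Replacing the jumps from $\rho$ by jumps from $\rho'$ gives the symmetric law $\Gamma'_s=\exp(2s(\Pi-2I))$. Convolutions commute, so replacing one factor at a time shows that $\mathsf h(\rho^{*k}*\nu,\rho'^{*k}*\nu)\le k\eta$. Averaging the square over $k\sim\mathrm{Poisson}(s)$ yields

$$\mathsf h(\Gamma_s*\nu,\Gamma'_s*\nu)\le\eta\sqrt{s^2+s}\le(s+1)\eta.$$

By Plancherel's theorem applied to the square root of the density of $\nu$, there is a finite measure $\sigma$ with $\mathsf h^2(\nu^y,\nu)=\int(1-\cos\langle\omega,y\rangle)\,\sigma(d\omega)$ for all $y$. The characteristic function of $\Gamma'_s$ is $\exp\big(-4s\int(1-\cos\langle\omega,m\rangle)\rho'(dm)\big)$. Convexity and $1-e^{-z}\le z$ now give

$$\mathsf h^2(\Gamma'_s*\nu,\nu)\le\int\mathsf h^2(\nu^y,\nu)\,\Gamma'_s(dy)\le4s\kappa.$$

For $s\le n$, it follows that $\mathsf h(\Gamma_s*\nu,\nu)\le4b$. Also $\mathsf h(K',\nu)\le\sqrt\kappa\le b$ and $\mathsf h(K,\nu)\le2b$. By (8),

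$$(\Gamma_s*M)(E)\le49b^2\qquad\text{for }M\in\{\nu,K,K'\},\ s\le n.\tag{11}$$

**Step 2: The effect of one extra jump.** For $s>0$, let $J_s\sim\mathrm{Poisson}(us)$ count the jumps of the first process, and put $\xi_s=J_s/(us)-1$. Then $\mathbb E\xi_s^2=1/(us)$. The identity $\Pr(J_s+1=k)=\frac{k}{us}\Pr(J_s=k)$ gives

$$g_s(w):=\big(\Gamma_s*(\rho^--I)\big)(E-w)=\mathbb E\big[\xi_s\mathbf 1_E(w+S_s)\big].$$

Define

$$G(s)=\big(\Gamma_s*(K^--\nu)\big)(E)=\nu g_s.$$

Our goal is to bound $G(0)=K^-(E)-\nu(E)$. A jump occurs by time $\tau$ with probability at most $4\tau$, so

$$|G(0)-G(\tau)|\le8\tau.\tag{12}$$

Since $un\ge1$, the standardized Poisson variable $Z=\sqrt{un}\,\xi_n$ satisfies $\mathbb Ee^{\pm Z}\le e$. For any event $F$, Jensen's inequality conditional on $F$ therefore gives $\mathbb E[|Z|\mathbf 1_F]\le\Pr(F)\log(2e/\Pr(F))$. Take $F=\{W+S_n\in E\}$, where $W\sim\nu$ is independent of the walk. By (11),

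$$|G(n)|\le\frac{Cb^2\log(e/b)}{\sqrt{un}}=Cb^2\log(e/b)\max\Big\{\frac{\alpha}{\sqrt b},\frac{\beta}{\ell b}\Big\}\le C(\alpha b^{5/4}+\beta b).\tag{13}$$

The last step uses $b^{1/4}\log(e/b)\le C$ and $\log(e/b)\le\ell$.

**Step 3: The derivative of $G$.** The map $s\mapsto\Gamma_s$ is differentiable in total variation, and

$$G'(s)=(\mathcal A*\nu)g_s=(K-K')g_s+2\big((\Pi-2I)*\nu\big)g_s.\tag{14}$$

Cauchy–Schwarz gives $g_s(w)^2\le\Pr(w+S_s\in E)/(us)$. Hence (7) and (11) imply, for $s\le n$,

$$|(K-K')g_s|\le14\,\eta b/\sqrt{us}.\tag{15}$$

For the second term, let $v$ be the density of $\nu$. A change of variables gives

$$\big((\Pi-2I)*\nu\big)g_s=-\iint\big(g_s(w+m)-g_s(w)\big)\big(v(w+m)-v(w)\big)\,dw\,\rho'(dm).$$

Factor $v(w+m)-v(w)$ as the difference of square roots times their sum, and apply Cauchy–Schwarz. The squared sum is at most $2v(w+m)+2v(w)$. Shifting $w$ in the first of these terms yields

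$$\big|\big((\Pi-2I)*\nu\big)g_s\big|^2\le2\kappa\iint\big(g_s(w+m)-g_s(w)\big)^2\,\Pi(dm)\,\nu(dw).\tag{16}$$

Fix $w$ and put $\psi(m)=g_s(w+m)-g_s(w)$, a bounded function. Let $Y$ be the sum of $\psi$ over the jumps of the fourth process up to time $s$, minus $s\,\Pi\psi$. Then $Y$ is independent of $\xi_s$, and $\mathbb EY^2=s\,\Pi\psi^2$.

The Mecke formula (Last & Penrose, 2017, Theorem 4.1) says that an expected sum over Poisson points equals the integral, against the intensity, of the expectation with one point added. Here it gives

$$\mathbb E\big[Y\xi_s\mathbf 1_E(w+S_s)\big]=s\int\psi(m)\big(g_s(w+m)-g_s(w)\big)\,\Pi(dm)=s\,\Pi\psi^2.$$

By Cauchy–Schwarz, the square of the left side is at most $(\Pi\psi^2/u)\Pr(w+S_s\in E)$. Thus

$$\Pi\psi^2\le\frac{\Pr(w+S_s\in E)}{us^2}.$$

Insert this into (16) and use (11). Together with (14) and (15), we obtain

$$|G'(s)|\le\frac{14\,\eta b}{\sqrt{us}}+\frac{20\,\beta b}{\ell s},\qquad0<s\le n.\tag{17}$$

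**Step 4: Integration.** Integrate (17) over $[\tau,n]$. Since $n\le b/\eta$ and $\log(n/\tau)\le2\ell$, the integral is at most $28\alpha b^{3/2}+40\beta b$. With (12) and (13),

$$|G(0)|\le8\tau+C(\alpha b^{5/4}+\beta b).$$

We have $\tau\le\alpha^2$. If $b=\sqrt{\nu(E)}$, this is (9). Otherwise $b\le\alpha+\beta$, and the right side is at most $C(\alpha^2+\beta^2)$. This proves (9).

**Step 5: From sets to Hellinger distance.** Let $k$ be the density of $K^-$. For $\lambda\in(0,1)$, set

$$E^\pm_\lambda=\{\pm(k-v)>\lambda v\},\qquad T^\pm(\lambda)=|K^-(E^\pm_\lambda)-\nu(E^\pm_\lambda)|.$$

Pointwise, $(\sqrt k-\sqrt v)^2\le|k-v|\min\{1,|k-v|/v\}$, where the minimum is read as one if $v=0$. Hence

$$\mathsf h^2(K^-,\nu)\le\int_0^1\big(T^+(\lambda)+T^-(\lambda)\big)\,d\lambda.$$

Fix a sign and write $T=T^\pm(\lambda)$. By definition, $\nu(E^\pm_\lambda)\le\min\{1,T/\lambda\}$. So (9) gives both $T\le C(\alpha+\beta)$ and

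$$T\le C\big(\alpha(T/\lambda)^{5/8}+\beta(T/\lambda)^{1/2}+\alpha^2+\beta^2\big).$$

Comparing $T$ with the largest term on the right gives

$$T\le C\big(\alpha^{8/3}\lambda^{-5/3}+\beta^2/\lambda+\alpha^2+\beta^2\big).$$

Let $\lambda_0=\max\{\alpha,\beta\}\ge\sqrt\tau$. Use the first bound below $\lambda_0$ and the last above it:

$$\int_0^1T\,d\lambda\le C\big(\lambda_0^2+\alpha^{8/3}\lambda_0^{-2/3}+\beta^2\log(1/\lambda_0)\big)\le C(\alpha^2+\ell\beta^2).$$

This proves (5). Taking $\rho'=I$ and letting $\tau\to0$ proves (6). □

### A.3 From One Transition to a Rollout

*Proof of Proposition 1.* In the first system, one of the events $\{p<\hat p-\Delta\}$ and $\{p>\hat p+\Delta\}$ has probability greater than $\epsilon/2$. Call it $B$. It is determined by $(\theta,x_0)$.

Let $z_t=(x_0,a_0,\dots,x_{t-1},a_{t-1})$ and $u_t=\Pr(B\mid z_t)$. Let $\rho_t^-$ and $\rho_t^+$ be the conditional laws of $m_t$ given $(z_t,B)$ and $(z_t,B^c)$, and set $\rho_t=u_t\rho_t^-+(1-u_t)\rho_t^+$. Let $\rho'_t$ be the conditional law of $m_t$ given $z_t$ in the second system. Fix versions of these kernels that are defined at every history.

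By Assumption 1, the law of $x_t$ given $z_t$ is $\rho_t*\nu_t$ under $P$ and $\rho'_t*\nu_t$ under $P'$. In the first system conditioned on $B$, it is $\rho_t^-*\nu_t$. Actions follow $\pi$ in all three cases. Define the following functions of $z_t$:

$$D_t=\mathsf h^2(\rho_t^-*\nu_t,\nu_t),\qquad\eta_t=\mathsf h(\rho_t*\nu_t,\rho'_t*\nu_t),\qquad\kappa_t=\int\mathsf h^2(\nu_t^m,\nu_t)\,\rho'_t(dm).$$

The mismatch of the second system is $\mathcal E=\mathbb E_{P'}\sum_t\kappa_t$. Unmarked probabilities and expectations below refer to the first system.

**The violating rollouts differ from the model.** Compare the rollout law conditioned on $B$ with the model started from the same conditional law of $x_0$. Their success probabilities are $\mathbb E[p\mid B]$ and $\mathbb E[\hat p\mid B]$, which differ by at least $\Delta$. Lemma 2 gives

$$\frac{\epsilon\Delta^2}{98}\le\mathbb E\Big[\mathbf 1_B\min\Big\{1,\sum_tD_t\Big\}\Big].\tag{18}$$

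**The difference is visible.** Put $\gamma=\mathsf h(P,P')$. Lemma 2, with the initial step dropped from the sum, and inequality (8) give

$$\mathbb E\min\Big\{1,\sum_t\eta_t^2\Big\}\le4\gamma^2,\qquad\mathbb E\min\Big\{1,\sum_t\kappa_t\Big\}\le2\mathcal E+2\gamma^2.\tag{19}$$

Let $\chi_t$ be the indicator of $\{\sum_{j\le t}(\eta_j^2+\kappa_j)\le1\}$. It is a function of $z_t$ and is nonincreasing in $t$. By (19) and Cauchy–Schwarz,

$$\Pr(\chi_H=0)\le2\mathcal E+6\gamma^2,\qquad\mathbb E\sum_t\chi_t\kappa_t\le2\mathcal E+2\gamma^2,\qquad\mathbb E\sum_t\chi_t\eta_t\le2\sqrt H\,\gamma.$$

The right side of (18) is at most

$$\Pr(\chi_H=0)+\mathbb E\sum_t\mathbf 1_B\chi_tD_t=\Pr(\chi_H=0)+\mathbb E\sum_t\chi_tu_tD_t.$$

Apply Lemma 1 to $u_tD_t$ at each history. For an absolute constant $C_1\ge1$ and every $\tau\in(0,1]$,

$$\epsilon\Delta^2\le C_1\Big(\sqrt H\,\gamma+H\tau+(\mathcal E+\gamma^2)\log^3(e/\tau)\Big).\tag{20}$$

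Set $y=\epsilon\Delta^2/H$ and $\tau=y/(2C_1)$. Then $L=\log(e/y)$, $yL^3\le4$, and $\log(e/\tau)\le C_2L$ for an absolute constant $C_2$. Suppose that $\mathcal E\le c_0\epsilon\Delta^2/L^3$ and $\gamma^2<c_0\epsilon\Delta^2y$. Dividing (20) by $\epsilon\Delta^2$ gives

$$1\le C_1\sqrt{c_0}+\tfrac12+5C_1C_2^3c_0.$$

This is false for a sufficiently small absolute constant $c_0$. □

### A.4 One Round and Repeated Rounds

We use the following theorem (Birgé, 1984; Le Cam, 1986, Section 16.4). Let $\mathcal P,\mathcal P'$ be convex sets of probability measures dominated by a common $\sigma$-finite measure. Suppose $\mathsf h^2(P,P')\ge\zeta$ for all $P\in\mathcal P$ and $P'\in\mathcal P'$. Then there is a randomized test between them, based on $N$ iid observations, whose two worst-case error probabilities are each at most $e^{-N\zeta/2}$.

*Proof of Theorem 1.* Let $\mathcal P,\mathcal P'$ be the two families of observed laws in Proposition 1. A mixture of two systems is a system once its label is added to $\theta$, and both $V$ and $\mathcal E$ are affine under this operation. So both families are convex.

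The initial state and every transition $\rho_t*\nu_t$ have densities. Both families are therefore dominated by the law under which the states are independent standard Gaussians and the actions follow $\pi$. By Proposition 1, the cited theorem applies with $\zeta=c_0\epsilon^2\Delta^4/H$, and our choice of $N$ gives $e^{-N\zeta/2}\le\delta$. □

*Proof of Corollary 1.* Given the earlier data, the model of round $j$ is fixed and its batch is fresh. The probability of accepting it when $V>\epsilon$ is at most $\delta_j$, and $\sum_j\delta_j=\delta$.

For halting, fix a countable algebra generating the Borel sets of state–action pairs. Consider the simple functions over this algebra with values in $\mathbb Q^d$. They form a countable family that is dense, for convergence in measure, under every finite measure. Let $(\hat f_j)$ list each of them infinitely often.

Apply this density property to the sum over $t$ of the real laws of $(x_{t-1},a_{t-1})$. For the fixed noise law $\nu$, the function $m\mapsto\mathsf h^2(\nu^m,\nu)$ is bounded and tends to zero as $m\to0$, by continuity of translation in $L^2$. Hence some listed function has mismatch below the threshold in Theorem 1(ii). Each time it is tested, it is accepted with conditional probability at least $1/2$. The algorithm therefore halts almost surely. □

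## B Proofs of the Lower Bounds

### B.1 Hiding a Context in the Start

We use a standard device from impossibility proofs in distribution-free inference (compare Barber, 2020). Suppose a system has a context independent of $x_0$ and has observed law $P$. Split $[-1,0]^d$ into $n$ cells of equal mass. Draw one context for each cell independently, and use it for all starts in that cell, keeping the same rule for the errors. Each assignment defines a system without hidden context.

Averaged over assignments, $N$ rollouts can be coupled with a sample from $P^{\otimes N}$ unless two starts share a cell. This has probability at most $N^2/n$. As $n\to\infty$, the fraction of cells with a given type of context converges in probability to the probability of that type.

In each construction below, contexts of total probability greater than $\epsilon$ violate the required property at every start. A test that is sound for all assignments must therefore accept $P^{\otimes N}$ with probability at most $\delta$.

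Let $\hat P$ be the error-free law. The two error probabilities of any test between $P^{\otimes N}$ and $\hat P^{\otimes N}$ sum to at least $\frac12\exp(-N\,\mathrm{KL}(P\|\hat P))$ (Tsybakov, 2009, Lemma 2.6). For $\delta\le1/8$, this gives

$$N\ge\frac{\log(1/(4\delta))}{\mathrm{KL}(P\|\hat P)}\ge\frac{\log(1/\delta)}{3\,\mathrm{KL}(P\|\hat P)}.\tag{21}$$

We also use $\mathrm{KL}\le\chi^2$ and the Gaussian identity $\chi^2(\rho*\mathcal N\,\|\,\mathcal N)=\mathbb Ee^{\langle m,m'\rangle}-1$, where $\mathcal N$ is standard Gaussian and $m,m'$ are independent draws from $\rho$.

### B.2 The Gaussian Random Walk

*Proof of Theorem 2.* Put $r=32\Delta\le1$ and $s=r/\sqrt H$. Let $\varphi$ be the standard normal density.

**(i)** Let the context be *bad* with probability $2\epsilon$ and *good* otherwise, independently of $x_0$. Recursively define $u_t=\Pr(\text{bad}\mid x_0,\dots,x_{t-1})$ and errors along the first coordinate by

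$$m_t=-s(1-u_t)\ \text{ if bad},\qquad m_t=su_t\ \text{ if good}.$$

*Bad contexts violate the bound.* Let $W_t$ be the first coordinate of $w_1+\dots+w_t$. The two drifts always differ by $s$. In the bad context, Bayes' rule therefore gives

$$\frac{u_{t+1}}{1-u_{t+1}}=\frac{2\epsilon}{1-2\epsilon}\exp(-sW_t+ts^2/2).$$

Given $W_H=y\ge0$, the variable $W_t$ is Gaussian with nonnegative mean and variance at most $H/4$. Since $2\epsilon/(1-2\epsilon)\le1/8$ and $Hs^2\le1$, the conditional mean of each $u_t$ is at most $e^{5/8}/8<1/4$. By Markov's inequality, $\sum_tm_t\le-sH/2$ with conditional probability at least $1/2$.

Let the first coordinate of the start be $-b$, with $b\in[0,1]$. The model succeeds exactly when $W_H\ge b$. In the bad context all errors are nonpositive, so the real rollout fails whenever $W_H<b$. It also fails with conditional probability at least $1/2$ when $b\le W_H<b+sH/2$. Thus, at every start,

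$$\hat p(x_0)-p(x_0,\text{bad})\ge\tfrac12\Pr\{b\le W_H<b+sH/2\}\ge\tfrac r4\varphi(3/2)>\Delta.$$

*The mixture is hard to detect.* Given the observed history, $m_t$ has mean zero and variance $s^2u_t(1-u_t)$, and $|m_t|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the one-step $\chi^2$ divergence from the model is at most $s^4u_t^2$.

Let $k^-,k^+$ be the transition densities in the two contexts. Convexity of $y\mapsto1/y$ gives

$$\mathbb E[u_{t+1}^2\mid x_0,\dots,x_{t-1}]=u_t^2\int\frac{(k^-)^2}{u_tk^-+(1-u_t)k^+}\le u_t^2\big(u_t+(1-u_t)e^{s^2}\big)\le u_t^2e^{s^2}.$$

Hence $\mathbb Eu_t^2\le4e\epsilon^2$ for $t\le H$. The chain rule for relative entropy yields

$$\mathrm{KL}(P\|\hat P)\le4e\epsilon^2Hs^4=4e\epsilon^2r^4/H.$$

The systems obtained in Appendix B.1 are plain, so (21) proves (i).

The system with hidden context has $V\ge2\epsilon$. Since $\mathbb Eu_t=2\epsilon$, it also has

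$$\mathcal E\le\tfrac14\sum_t\mathbb Em_t^2\le\tfrac12\epsilon r^2=512\,\epsilon\Delta^2.$$

This proves the last statement of the theorem.

**(ii)** We use the random-sign prior of Gaussian goodness-of-fit testing (Ingster & Suslina, 2003). With probability $1-2\epsilon$, all errors vanish. Otherwise the context is a uniform array in $\{-1,1\}^{H\times d}$, and the errors are its rows multiplied by $r/\sqrt{Hd}$.

Given a sign array, the increments form a standard Gaussian vector shifted by a vector of length $r$. The total variation distance from the model is at least $r\varphi(1/2)>\Delta$. For the mixture,

$$\mathrm{KL}(P\|\hat P)\le4\epsilon^2\Big(\cosh^{Hd}\big(r^2/(Hd)\big)-1\Big)\le4\epsilon^2\big(e^{r^4/(2Hd)}-1\big)\le\frac{4\epsilon^2r^4}{Hd}.$$

Appendix B.1 and (21) prove (ii). □

### B.3 Relabelings

*Proof of Proposition 2.* Let $x_0$ be uniform on $[-1,0]$. Choose disjoint intervals $I_1,\dots,I_{J+1}\subset(0,\infty)$, where $I_j$ has length $2^j$. The model draws $j$ uniformly from $\{1,\dots,J\}$ and then draws a uniform point of $I_j$. The target is the union of the right halves of all $J+1$ intervals, so $\hat p\equiv1/2$.

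Take two equally likely contexts. One maps each $I_j$, $j\le J$, isometrically onto the left half of $I_{j+1}$, and the other maps it onto the right half. Both maps are injective and preserve Lebesgue measure on the support of the model. Their success probabilities are zero and one, so every start is violating.

The mixture has the same form as the model, with $j$ uniform on $\{2,\dots,J+1\}$. Thus $\mathrm{TV}(P,\hat P)=1/J$. By Appendix B.1, the test accepts $P^{\otimes N}$ with probability at most $\delta$. It accepts $\hat P^{\otimes N}$ with probability at least $1-\delta$. Therefore $1-2\delta\le N/J$. □
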